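# Stationary laws and exact tails of averaged extremum seeking dynamics in monotone Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged dynamics of the golden ratio extremum seeking algorithm of Krilašević and Grammatico when every agent measures its cost with white noise. The games are unconstrained, with a continuous and merely monotone pseudogradient. Without the low-pass filter, the dynamics have a stationary law if and only if the set of Nash equilibria is nonempty and bounded, and they then converge to that law exponentially fast. We determine the exponential decay rate of its tails, which depends on the game only through the range of the pseudogradient. If all agents have the same effective temperature, the rate is the support function of this range divided by the temperature, although the game need not have a potential. The same results hold with the filter if the agents share their gains and the pseudogradient is $L$-Lipschitz with $L<(1+2\varepsilon)\sqrt{1/\varepsilon-2}$, where $\varepsilon<1/2$ is the ratio of adaptation gain to filter gain. This bound is sharp.

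## I. Introduction

An extremum seeking controller with constant gains never stops reacting to measurement noise. In a game, the agents therefore do not settle at a Nash equilibrium (NE). At best they settle into a stationary distribution, whose tails tell how often an action is far from equilibrium.

Krilašević and Grammatico [1] gave an extremum seeking algorithm for merely monotone games. They proved its semi-global practical stability without noise, and observed Gaussian-like price histograms in a noisy market simulation. Their experiment suggests the question of this paper: *in which monotone games does the noise produce a steady state, and what are its tails?*

*Literature review:* The algorithm in [1] combines sinusoidal probing [2], a low-pass filter, and a continuous-time form of the golden ratio method [3]. The noiseless convergence of that flow is proved in [4] for monotone games and in [5] for saddle problems.

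Extremum seeking in games with noise is treated in [6] by means of vanishing gains. Recent guarantees for noisy monotone problems, such as [7], [8], bound the error after a finite number of steps and do not describe a steady state. For constant gains, stationary laws are known under conditions of strong monotonicity type [9], [10]. In merely monotone games, noisy gradient play may have unbounded variance [11, Thm. 19] and no stationary law [10]. We know of no existence criterion or exact tail estimate that covers all monotone games.

We use several established ideas: the quasi-potential of Freidlin and Wentzell [12], the control approach to large deviations [13], and Lyapunov functions with a cross term for Langevin equations [14]. Our formula is suggested by the fact that the recession operator of a maximal monotone map is the subdifferential of the support function of its range [15]. The filter is handled with an integral quadratic constraint in the sense of [16].

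*Contribution:* We consider the averaged dynamics of [1] in unconstrained games, with noise on every agent.

- Without the filter, we characterize the existence of a stationary law and prove exponential convergence to it (Theorem 1). The pseudogradient need only be continuous and monotone, and the gains are arbitrary.
- We prove a large deviation principle for the tails of this law (Theorem 2). Its rate is explicit when the agents have equal temperatures.
- For common gains and Lipschitz pseudogradients, we find the exact range of filter speeds for which these results survive in all games (Theorems 1–3).
- For common gains, we show that the stationary law of the full state is Gaussian only for affine pseudogradients (Proposition 1).

All statements concern the averaged diffusions (1) and (2) below. We do not claim that the averaging limit commutes with $t\to\infty$.

*Notation:* $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, $\mathbb B$ is the closed unit ball, and $\partial$ is the convex subdifferential. Positive constants $c,C$ may change from line to line.

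**Definition 1 (Tail rate).** A law $\mu$ on $\mathbb R^m$ has *tail rate* $I$ if $I:\mathbb R^m\to[0,\infty]$ has compact sublevel sets and, for all open $O$ and closed $A$,
$$\liminf_{R\to\infty}\tfrac1R\log\mu(RO)\ge-\inf_O I,\qquad \limsup_{R\to\infty}\tfrac1R\log\mu(RA)\le-\inf_A I .$$

## II. Problem statement

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{m_i}$ to minimize $J_i(u_i,u_{-i})$. Let $m=\sum_i m_i$, and let $F=\operatorname{col}(\nabla_{u_i}J_i)$ be the pseudogradient.

**Standing Assumption (Monotonicity).** $F:\mathbb R^m\to\mathbb R^m$ is continuous, and $\langle F(u)-F(u'),u-u'\rangle\ge0$ for all $u,u'$.

The set of NE is then $\mathcal S=F^{-1}(0)$. Define
$$K=\overline{F(\mathbb R^m)},\qquad \Phi(x)=\sup_{f\in K}\langle f,x\rangle .$$
Since $F$ is maximal monotone, the following facts hold [17, Ch. 12]. The set $K$ is convex. It equals $\mathbb R^m$ if and only if $F$ is onto. The set $\mathcal S$ is nonempty and bounded if and only if $0\in\operatorname{int}K$.

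In [1], agent $i$ multiplies its measured cost by sinusoids of amplitude $2/a_i$ and distinct frequencies. Averaging turns measurement noise of intensity $s_i^2>0$ into independent noises of intensity $\sigma_i^2=2s_i^2/a_i^2$ on the components of its gradient estimate. With gains $\gamma_i,\varepsilon_i>0$ and $g_i=\gamma_i\varepsilon_i$, the nominal average dynamics of [1] become
$$
\begin{aligned}
dz_i&=g_i(u_i-z_i)\,dt,\qquad du_i=g_i(z_i-u_i-\xi_i)\,dt,\\
d\xi_i&=\gamma_i\big[(F_i(u)-\xi_i)\,dt-\sigma_i\,dW_i\big],
\end{aligned}\tag{1}
$$
where $W$ is a standard Brownian motion. Eliminating the filter state $\xi$ gives the reduced dynamics
$$dz_i=g_i(u_i-z_i)\,dt,\qquad du_i=g_i\big[(z_i-u_i-F_i(u))\,dt+\sigma_i\,dW_i\big].\tag{2}$$

For (2) we assume nothing more. For (1) we need a condition on the filter. Let
$$L_*(\varepsilon)=(1+2\varepsilon)\sqrt{1/\varepsilon-2}\quad(\varepsilon<\tfrac12),\qquad L_*(\varepsilon)=0\quad(\varepsilon\ge\tfrac12).$$

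**Assumption 1 (Filter margin).** All agents use the same gains $\gamma,\varepsilon$, and $F$ is $L$-Lipschitz with $0<L<L_*(\varepsilon)$.

Below, *the dynamics* means either (2), or (1) under Assumption 1. Both have unique global strong solutions. For (2), this holds because the drift is continuous and one-sided Lipschitz [18, Thm. 3.1.1]. We write $w$ for the full state.

The *temperature* of agent $i$ is $\theta_i=g_i\sigma_i^2/4$, and we set $\theta_-=\min_i\theta_i$ and $\theta_+=\max_i\theta_i$. Finally, consider the control system
$$2\dot x_i+g_if_i=g_i\sigma_ih_i,\qquad f\in\partial\Phi(x),\qquad x(0)=0.\tag{3}$$
Let $I_0(\bar x)$ be the infimum of $\frac12\int_0^T|h|^2dt$ over all $T$ and $h$ with $x(T)=\bar x$. Let $I$ be the lower semicontinuous envelope of $I_0$. The game enters $I$ only through $K$.

## III. Nash equilibrium seeking under measurement noise

### A. Main results

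**Theorem 1.** *The dynamics have a stationary law $\pi$ if and only if $\mathcal S$ is nonempty and bounded. In that case $\pi$ is unique, and for some $C,c>0$ the transition laws satisfy*
$$\|P_t(w,\cdot)-\pi\|_{\rm TV}\le Ce^{C|w|-ct}.$$

**Theorem 2.** *Let $\mathcal S$ be nonempty and bounded. Under the stationary law of the dynamics, $u$ has tail rate $I$, and*
$$\Phi/\theta_+\le I\le\Phi/\theta_- .\tag{4}$$
*In particular, $I=\Phi/\theta$ if all temperatures equal $\theta$.*

For a convex potential $\phi$ with $F=\nabla\phi$, the function $\Phi/\theta$ is the tail rate of the Gibbs density $e^{-\phi/\theta}$. Theorem 2 shows that this formula persists when there is no potential.

**Corollary 1.** *In the setting of Theorem 2, the tail of $|u|$ is lighter than every exponential if and only if $F$ is onto. If all temperatures equal $\theta$, then for every $\ell\neq0$,*
$$
\begin{aligned}
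\lim_{R\to\infty}\tfrac1R\log\pi(\langle\ell,u\rangle>R)&=-\tfrac1\theta\sup\{t:t\ell\in K\},\\
\lim_{R\to\infty}\tfrac1R\log\pi(|u|>R)&=-\tfrac1\theta\sup\{r:r\mathbb B\subset K\}.
\end{aligned}
$$

*Proof.* The function $\Phi$ is nonnegative and positively homogeneous, and $f\in K$ if and only if $\langle f,\cdot\rangle\le\Phi$. Hence the two suprema are the infima of $\Phi$ over $\{\langle\ell,x\rangle\ge1\}$ and $\{|x|\ge1\}$. Strict inequalities give the same infima. Now apply Theorem 2. ∎

**Theorem 3.** *Consider (1) with common gains $\gamma,\varepsilon$.*

1. *Under Assumption 1, if $\mathcal S\ne\emptyset$ and there is no noise, every solution converges to $(u^*,u^*,0)$ for some $u^*\in\mathcal S$.*
2. *For every $L>0$ with $L\ge L_*(\varepsilon)$, there is a bilinear zero-sum game with a unique NE and an $L$-Lipschitz pseudogradient in which (1) has no stationary law. In this game, the noiseless system has nonconvergent solutions.*

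Theorem 3 is proved in the Appendix.

### B. A dissipation inequality

We first normalize the dynamics. Let $G=\operatorname{diag}(g_i\mathrm{Id})$. In (2), replace $(z,u)$ by $G^{-1/2}(z,u)$ and $F$ by $G^{1/2}F(G^{1/2}\cdot)$. In (1), use the time $gt$. These changes preserve the value $\Phi(u)$ and the costs in (3). With $y=u-z$, we obtain respectively
$$dz=Gy\,dt,\qquad du=-(Gy+F(u))\,dt+d\nu,\tag{R}$$
$$dz=y\,dt,\qquad du=-(y+\xi)\,dt,\qquad \varepsilon\,d\xi=(F(u)-\xi)\,dt-d\nu.\tag{F}$$
Here $d\nu=\Sigma\,dW$ and $\Sigma=\operatorname{diag}(2\sqrt{\theta_i}\,\mathrm{Id})$. We also allow an adapted control $h$, so that $d\nu=\Sigma(h\,dt+dW)$. System (3) becomes
$$2\dot x+f=\Sigma h,\qquad f\in\partial\Phi(x),\qquad x(0)=0.\tag{5}$$

Define a slow variable $v$ and a fast variable $Y$ by
$$
\begin{aligned}
\text{(R):}&\quad v=\tfrac12(u+z),&&Y=y,\\
\text{(F):}&\quad v=\tfrac12(u+z-\varepsilon\xi),&&Y=(y,\xi,F(u)).
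\end{aligned}
$$
In both cases,
$$2\,dv=-F(u)\,dt+d\nu,\qquad |u-v|+|z-v|+|\dot z|\le C|Y|.\tag{6}$$
When $\mathcal S\neq\emptyset$, we translate an equilibrium to the origin, so that $F(0)=0$. A translation changes neither $K$ nor a tail rate.

**Lemma 1.** *Let $F(0)=0$. There are a quadratic form $Q$, a matrix $\Lambda$ and $\kappa>0$ such that*
$$dQ(Y)\le\big(C-\kappa|Y|^2-\langle F(u),u-v\rangle\big)dt+\langle\Lambda Y,d\nu\rangle,\tag{7}$$
$$|v-x|^2+Q(Y)\ge c\big(|v-x|^2+|Y|^2\big)-C\Phi(x)\quad\text{for all }x.\tag{8}$$
*Without noise, the constant $C$ in (7) can be dropped.*

*Proof.* For (R), take $Q=|y|^2/4$, and use $dy=-(2Gy+F(u))dt+d\nu$ and $u-v=y/2$. For (F), see the Appendix. ∎

If $\Phi$ were a potential, we would have $\langle F(u),u\rangle=\Phi(u)$. In general this fails badly: in a bilinear game the left side is zero, while the right side may be infinite. We recover a substitute by testing monotonicity at a bounded point that moves slowly with $z$.

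**Lemma 2.** *Let $0\in K$ and $\delta\in(0,1)$. There is $C_\delta$ such that, for every $R>0$, some map $p:\mathbb R^m\to\mathbb R^m$ satisfies $|p|+|F\circ p|\le C_\delta$, $\operatorname{Lip}(p)\le C_\delta/R$, and*
$$\langle F(p(z)),z\rangle\ge\langle f,z\rangle-\delta(1+|f|^2)(R+|z|)\quad\text{for all }f\in K,\ z\in\mathbb R^m.\tag{9}$$

*Proof.* Let $K_\delta=K\cap\delta^{-1}\mathbb B$. For $\eta>0$, the map $p_\eta=(F+\eta\,\mathrm{Id})^{-1}$ is everywhere defined and $1/\eta$-Lipschitz. Hence, for all $f$ and $p_0$,
$$|F(p_\eta(f))-f|=\eta|p_\eta(f)|\le|f-F(p_0)|+2\eta|p_0|.$$
Finitely many points $F(p_0)$ form a $\delta/2$-net of $K_\delta$. We can therefore fix $\eta$ so that the left side is at most $\delta$ on $K_\delta$. Put
$$\hat f(z)=\operatorname{proj}_{K_\delta}\big(z/(\delta R)\big),\qquad p(z)=p_\eta(\hat f(z)).$$
The bounds on $p$ follow.

The point $\hat f(z)$ maximizes $\langle\cdot,z\rangle-\frac{\delta R}2|\cdot|^2$ over $K_\delta$. Given $f\in K$, its radial projection $f'$ onto $\delta^{-1}\mathbb B$ lies in $K_\delta$ and satisfies $|f-f'|\le\delta|f|^2$. Thus
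$$\langle\hat f(z),z\rangle\ge\langle f,z\rangle-\delta|f|^2(R+|z|).$$
Together with $|F(p(z))-\hat f(z)|\le\delta$, this gives (9). ∎

Let $\iota=1$ for (R) and $\iota=0$ for (F). For an adapted, absolutely continuous path $x(t)$, define
$$U=|v-x|^2+Q(Y)-\iota\langle y,p(z)\rangle .$$

**Lemma 3.** *Let $F(0)=0$. For all $R$ above some $R_\delta$ and any choice of $f(t)\in K$,*
$$
\begin{aligned}
dU\le{}&\Big[C_\delta-\tfrac\kappa2|Y|^2+\langle F(u),x\rangle-\langle f,z\rangle-2\langle v-x,\dot x\rangle\\
&\quad+\delta(1+|f|^2)(R+|z|)\Big]dt+\langle v-x+\Lambda Y-\iota p,\,d\nu\rangle ,
\end{aligned}\tag{10}
$$
*where $C_\delta$ does not depend on $R$.*

*Proof.* By (6) and (7),
$$
\begin{aligned}
d\big(|v-x|^2+Q\big)\le{}&\big[C-\kappa|Y|^2-\langle F(u),u-x\rangle-2\langle v-x,\dot x\rangle\big]dt\\
&+\langle v-x+\Lambda Y,d\nu\rangle .
\end{aligned}
$$
Write $-\langle F(u),u\rangle=-\langle F(u),u-p\rangle-\langle F(u),p\rangle$. Monotonicity gives
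$$-\langle F(u),u-p\rangle\le-\langle F(p),u-p\rangle\le-\langle F(p),z\rangle+C_\delta(1+|Y|),$$
and we apply (9) to the right side.

It remains to treat $-\langle F(u),p\rangle$. In (F), this term is at most $C_\delta|Y|$, because $F(u)$ is a component of $Y$. In (R), it is cancelled by the cross term, since
$$-d\langle y,p\rangle=\big(\langle F(u),p\rangle+2\langle Gy,p\rangle-\langle y,\dot p\rangle\big)dt-\langle p,d\nu\rangle .$$
Here $p(z(t))$ is absolutely continuous, with $|\dot p|\le C_\delta|Y|/R$. For large $R$, the remaining terms total at most $\frac\kappa2|Y|^2+C_\delta$. ∎

### C. Proof of Theorem 1

*Necessity.* If $0\notin\operatorname{int}K$, there is $e\ne0$ with $\langle e,f\rangle\le0$ on $K$. By (6),
$$2\langle e,v(t)\rangle\ge2\langle e,v(0)\rangle+\langle e,\Sigma W(t)\rangle .$$
For every $M$, it follows that $\liminf_{t}\mathsf P(\langle e,v(t)\rangle>M)\ge\frac12$. This is impossible if the law of $v(t)$ is constant.

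*A Lyapunov function.* Now let $r\mathbb B\subset K$ with $r>0$. Fix $\delta$ with $\delta(1+r^2)\le r/2$, and fix $R>R_\delta$. In (10), take $x=0$, $h=0$ and $f=rz/|z|$, with $f=0$ when $z=0$. The drift of $U$ is then at most $C-c|w|$, and its diffusion coefficient is at most $C(1+|w|)$.

By (8), $U+C_0$ is comparable to $1+|w|^2$ for large $C_0$. Hence $\sqrt{U+C_0}$ has a bounded diffusion coefficient, and its drift is at most $-c$ outside a compact set. For small $c_0>0$, the function $V=\exp(c_0\sqrt{U+C_0})$ therefore satisfies
$$dV\le(-\beta V+C\mathbf 1_{\mathcal C})\,dt+d(\text{local martingale}),\tag{11}$$
with some $\beta>0$ and a closed ball $\mathcal C$.

*Small sets.* Let $\mathsf P_w$ be the law of the path on $[0,1]$, and let $\mathsf P^0_w$ be its law when $F$ is replaced by zero. The latter system is linear and controllable from $\nu$. So, for $w$ in any fixed compact set, the $\mathsf P_w^0$-law of $w(1)$ dominates $\alpha\mu_0$. Here $\alpha>0$, and $\mu_0$ is the uniform law on $\mathbb B$.

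Choose a ball that all these paths leave with $\mathsf P_w^0$-probability at most $\alpha/4$. The term $F(u)$ is bounded on this ball and enters through the same channel as the noise. Girsanov's theorem and the Cauchy–Schwarz inequality give
$$\mathsf P^0_w(\mathcal E)^2\le C_1\mathsf P_w(\mathcal E)$$
for every event $\mathcal E$ on which the path stays in the ball.

Given a Borel set, either it or its complement has $\mu_0$-measure at least $\frac12$. That set then has $P_1(w,\cdot)$-measure at least $\alpha^2/(16C_1)$, for all $w$ in the compact set. Hence the laws $P_1(w,\cdot)$ on that compact set have pairwise total variation distance bounded away from one.

Harris' theorem [19, Thm. 1.5] states that this property on the sublevel sets of $V$, together with $P_tV\le e^{-\beta t}V+C$, gives a unique stationary law and
$$\|P_t(w,\cdot)-\pi\|_{\rm TV}\le Ce^{-ct}(1+V(w)).$$
The required bound on $P_tV$ follows from (11). It also gives $\int V\,d\pi<\infty$. ∎

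### D. Proof of Theorem 2

Fix $r>0$ with $r\mathbb B\subset K$, so that $\Phi(x)\ge r|x|$.

*Step 1: the control problem.* We use [20, Thm. 3.6 and Lemma 3.3]. For $h\in L^2$ and an initial point in $\operatorname{dom}\Phi$, the inclusion in (5) has a unique solution, with $\dot x,f\in L^2$. Moreover, $\Phi(x(t))$ is absolutely continuous with derivative $\langle f,\dot x\rangle$. The solution depends causally and continuously on $h$. Therefore
$$|\Sigma h|^2=4|\dot x|^2+|f|^2+4\tfrac d{dt}\Phi(x)\ \ge\ 8\tfrac d{dt}\Phi(x).\tag{12}$$
Since $|\Sigma h|^2\le4\theta_+|h|^2$, we get $I_0\ge\Phi/\theta_+$.

Conversely, let $\Phi(\bar x)<\infty$, and run the uncontrolled inclusion from $\bar x$. Along it, $\frac d{dt}|x|^2=-\Phi(x)\le-r|x|$, so it reaches zero in finite time. The reversed path solves (5) with $2\dot x=f$ and $\Sigma h=2f$. Along the reversed path,
$$\tfrac12|h|^2\le\frac{|f|^2}{2\theta_-}=\frac1{\theta_-}\frac d{dt}\Phi(x).$$
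Thus $I_0\le\Phi/\theta_-$. As $\Phi$ is lower semicontinuous, (4) follows, and $I$ has compact sublevel sets.

If $(x,h)$ solves (5), then so does $(Rx(\cdot/R),h(\cdot/R))$, at $R$ times the cost. In particular, $I$ is positively homogeneous.

*Step 2: tracking.* Fix $a,T>0$, $\alpha\in(0,1)$ and a compact set of initial states. Drive the dynamics and (5) by the same adapted control $h$. Let $\tau_1$ be the smaller of $RT$ and the time at which $\frac12\int_0^t|h|^2$ reaches $aR$. We claim that
$$\mathsf P\Big(\sup_{t\le\tau_1}\big(|v-x|+|Y|\big)\ge\alpha R\Big)\longrightarrow0\quad\text{as }R\to\infty,\tag{13}$$
uniformly in the control and the initial state.

Integrating the equality in (12) gives, for $t\le\tau_1$,
$$\int_0^t|f|^2+\Phi(x(t))+|x(t)|\le CR.\tag{14}$$
Apply (10) with the path $x$ and the subgradient $f$ from (5). Note that $f\in K$, and that $F(u)\in K$ gives
$$\langle F(u),x\rangle\le\Phi(x)=\langle f,x\rangle .$$
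Also, $\langle v-x,\Sigma h-2\dot x\rangle=\langle v-x,f\rangle$. The terms of order $R$ therefore cancel, and the drift of $U$ is at most
$$C_\delta-\tfrac\kappa2|Y|^2+\langle f,v-z\rangle+\langle\Lambda Y-\iota p,\Sigma h\rangle+\delta(1+|f|^2)(R+|z|).$$
By (6) and Young's inequality, this is at most
$$C_\delta(1+|f|^2+|h|^2)+\delta(1+|f|^2)(R+|z|).$$

Let $\tau$ be the smaller of $\tau_1$ and the first time at which $|v-x|+|Y|=\alpha R$. Up to time $\tau$, we have $|z|\le CR$, and the stochastic integral has a bounded integrand. By (14),
$$\mathsf E\,U(\tau)\le C_\delta R+C\delta R^2,$$
where $C$ does not depend on $\delta$. By (8) and (14),
$$U(\tau)\ge c\big(|v-x|^2+|Y|^2\big)(\tau)-C_\delta R.$$
The probability in (13) is thus at most $C\delta/\alpha^2+C_\delta/(\alpha^2R)$. Letting $R\to\infty$ and then $\delta\to0$ proves the claim. By (6), the same conclusion holds for $|u-x|$.

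*Step 3: the lower bound.* Let $O$ be open. Take a deterministic control $h$ of cost $J$ that steers (5) to a point of $O$ at time $T$. Let $\tilde{\mathsf P}$ be the law under which $W$ has drift $h(t/R)$ on $[0,RT]$. Its entropy relative to $\mathsf P$ is $RJ$.

By Step 2 with $a>J$, the event $\mathcal E=\{u(RT)\in RO\}$ satisfies $\tilde{\mathsf P}(\mathcal E)\to1$. This holds uniformly over initial states in a compact set of positive $\pi$-measure. The entropy inequality gives
$$\log\mathsf P(\mathcal E)\ge-\frac{RJ+\log2}{\tilde{\mathsf P}(\mathcal E)} .$$
Integrating $\mathsf P(\mathcal E)$ over that compact set and using stationarity yields
$$\liminf_R\tfrac1R\log\pi(u\in RO)\ge-J.$$
Finally, $\inf_OI_0=\inf_OI$ because $O$ is open.

*Step 4: the upper bound.* Let $A$ be closed, and let $0<a<a'<\inf_AI$. The compact set $\{I\le a'\}$ has positive distance from $A$. Fix $T$, and put
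$$\mathcal E=\{u(t)\in RA\text{ for some }t\le RT\}.$$
We claim that $\mathsf P_w(\mathcal E)\le e^{-aR}$ for all $w\in\mathcal C$ and all large $R$.

Suppose not. Then the conditioned law $\tilde{\mathsf P}=\mathsf P_w(\cdot\mid\mathcal E)$ has relative entropy less than $aR$. By Föllmer's theorem [21, Thm. 2], there is an adapted $h$ such that $W-\int h\,dt$ is a $\tilde{\mathsf P}$-Brownian motion and $\frac12\tilde{\mathsf E}\int_0^{RT}|h|^2$ equals this entropy.

By Markov's inequality, the cost of $h$ is less than $a'R$ with $\tilde{\mathsf P}$-probability at least $1-a/a'$. On this event, the solution of (5) stays in $R\{I\le a'\}$. By Step 2, $u$ then avoids $RA$, except on an event whose probability tends to zero. This contradicts $\tilde{\mathsf P}(\mathcal E)=1$ for large $R$, and proves the claim.

Start the dynamics from $\pi$. By (11), the probability of not visiting $\mathcal C$ before time $RT$ is at most $e^{-\beta RT}\int V\,d\pi$. Stationarity and the strong Markov property now give
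$$\pi(u\in RA)\le Ce^{-\beta RT}+e^{-aR}.$$
Choose $T\ge a/\beta$, and let $a\uparrow\inf_AI$. ∎

### E. When the law is Gaussian

**Proposition 1.** *Let $\mathcal S$ be nonempty and bounded, and let the agents use common gains. The stationary law of the full state of the dynamics is Gaussian if and only if $F$ is affine.*

*Proof.* If $F$ is affine, then $\pi$ is a limit of Gaussian laws, and hence Gaussian.

Conversely, suppose that $\pi$ is Gaussian. The Girsanov argument above shows that it has a density $\varrho$. Let $H$ be its inverse covariance matrix. The stationary Fokker–Planck equation says that
$$\varrho^{-1}\operatorname{div}_\xi(F\varrho)\ \text{ for (F)},\qquad \varrho^{-1}\operatorname{div}_u(F\varrho)\ \text{ for (R)}$$
is, as a distribution, a polynomial of degree at most two. Taking differences in $\xi$, respectively in $z$, shows that $H_{\xi\xi}F$, respectively $H_{zu}F$, is affine.

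The block $H_{\xi\xi}$ is positive definite. For (R), the variance of $\langle e,z\rangle$ is constant in time, so
$$\operatorname{Cov}(\langle e,u\rangle,\langle e,z\rangle)=\operatorname{Var}\langle e,z\rangle>0\quad\text{for }e\ne0.$$
Hence $\operatorname{Cov}(u,z)$ is invertible, and so is $H_{uz}=-H_{uu}\operatorname{Cov}(u,z)\operatorname{Cov}(z,z)^{-1}$. ∎

## IV. Examples

### A. The bilinear game

Let $J_1=-J_2=u_1u_2$, so that $K=\mathbb R^2$ and $L=1$. Noisy gradient play has no stationary law in this game. In contrast, (2) has a Gaussian stationary law at every noise level. So does (1) with common gains when $L_*(\varepsilon)>1$, for instance when $\varepsilon\le0.43$.

The value $\varepsilon=1$ listed for this example in [1] is outside the margin. The characteristic equation of (F) then factors as $(s+1)(s^2+2s\pm\mathrm i)=0$, and it has a root with real part about $0.099$. This does not conflict with the theorem of [1], which takes $\varepsilon\to0$.

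### B. Fixed demand problem

In the market of [1], producer $i$ has cost $c_i(u_i)-\lambda u_i$. A regulator sets the price $\lambda$ and has cost $\lambda(\sum_iu_i-U_d)$. The functions $c_i$ in [1] are quadratic, so the averaged dynamics are linear. This accounts for the Gaussian-like histograms.

Suppose instead that there are at least two producers, and that $c_i'$ is continuous and strictly increasing with bounded range $(\underline c_i,\bar c_i)$. Let all agents, including the regulator, have noisy measurements. The pseudogradient is
$$F=\operatorname{col}\Big((c_i'(u_i)-\lambda)_i,\ \sum_iu_i-U_d\Big).$$

Fix $f$, and let $\lambda$ run through the open interval on which $f_i+\lambda\in(\underline c_i,\bar c_i)$ for all $i$. If this interval is nonempty, the total output $\sum_i(c_i')^{-1}(f_i+\lambda)$ takes every real value. Hence
$$K=\{f:\ \exists\lambda\ \forall i,\ \underline c_i\le f_i+\lambda\le\bar c_i\}\times\mathbb R .$$
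By Theorem 1, the dynamics have a steady state exactly when $\max_i\underline c_i<\min_i\bar c_i$. At a common temperature $\theta$, Corollary 1 gives
$$
\begin{aligned}
\lim_{R\to\infty}\tfrac1R\log\pi(u_i>R)&=-\frac{\bar c_i-\max_{j\ne i}\underline c_j}{\theta},\\
\lim_{R\to\infty}\tfrac1R\log\pi(|\lambda|>R)&=-\infty .
\end{aligned}
$$
The price has a tail lighter than every exponential, while every producer's output has an exponential tail. A light-tailed price histogram therefore does not imply equally light tails for the outputs.

## V. Conclusion

For the averaged golden ratio dynamics with noise on every agent, the range of the pseudogradient decides whether a steady state exists and how fast its tails decay. With common gains, the low-pass filter changes neither answer as long as $L<L_*(\varepsilon)$, and this margin cannot be enlarged. Constrained games, filters with unequal gains, and the long-run law before averaging are not covered here.

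## Appendix

### A. On the filtered case

*Proof of (7) for (F).* Put $b=1+2\varepsilon$ and $\omega_0^2=1/\varepsilon-2$, so that $L_*=b\omega_0$. Write $F$ for $F(u(t))$, and define
$$n=-(y+\xi)=\dot u,\qquad k=-(y+\varepsilon\xi)/\varepsilon,\qquad \zeta=-F-bn .$$
The path $F(u(t))$ is absolutely continuous, with $|\dot F|\le L|n|$. Without noise,
$$\dot n=k+\zeta/\varepsilon,\qquad \dot k=-\omega_0^2n+\zeta/\varepsilon,\qquad \dot y=n-y,$$
and $\langle F,u-v\rangle=\frac\varepsilon2\langle\zeta+bn,k\rangle$. Set
$$A=b(1-6\varepsilon),\qquad \mu=\frac{b^2\omega_0^2-A}{2}=\frac{b(1-\varepsilon+2\varepsilon^2)}{2\varepsilon}>0,$$
$$B=b^2-\varepsilon\mu,\qquad \rho=\frac{\varepsilon}{2\mu},$$
$$Q_0=\rho\Big[2b\langle\zeta,k\rangle+b^2\langle n,k\rangle+\tfrac A2|n|^2+\tfrac B2|k|^2+\tfrac b\varepsilon|\zeta|^2\Big].$$
Using $-\dot F=\dot\zeta+b(k+\zeta/\varepsilon)$, we obtain the identity
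$$\dot Q_0+\langle F,u-v\rangle=\rho\Big[|\dot F|^2-L_*^2|n|^2-|\dot\zeta|^2-\tfrac b{\varepsilon^2}|\zeta|^2\Big].$$
Indeed, in the difference of the two sides divided by $\rho$, the coefficients of $\langle\zeta,n\rangle$, $\langle n,k\rangle$ and $\langle\zeta,k\rangle$ are
$$\frac{A+b^2}{\varepsilon}-2b\omega_0^2,\qquad A-B\omega_0^2+\mu b,\qquad \frac{B-b^2}{\varepsilon}+\mu .$$
All three vanish. The $|\zeta|^2$ terms agree because $b-2\varepsilon=1$, and the other terms agree directly.

Take $Q=Q_0+\frac\rho2(L_*^2-L^2)|y|^2$. Since $\frac d{dt}|y|^2\le|n|^2-|y|^2$, and $(y,n,\zeta)$ are linear coordinates for $Y$, we get
$$\dot Q+\langle F,u-v\rangle\le-\kappa|Y|^2 .$$
The noise enters only through $\xi$. It adds a term $\langle\Lambda Y,d\nu\rangle$ and a constant Itô correction. This proves (7).

*Proof of (8) for (F).* The form $Q$ need not be positive, so we first consider linear games without noise. Let $F(u)=Mu$, with $M$ strongly monotone and $\|M\|\le L$. By (6) and (7),
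$$\tfrac d{dt}\big(|v|^2+Q(Y)\big)\le-\langle Mu,u\rangle-\kappa|Y|^2.\tag{15}$$
There is thus no nonzero periodic or constant solution, and hence no eigenvalue on the imaginary axis.

These matrices $M$ form a convex set that contains $L\,\mathrm{Id}$. For $M=L\,\mathrm{Id}$, the characteristic factor $\varepsilon s^3+bs^2+(2+L)s+L$ is Hurwitz. By continuity of eigenvalues, all these systems are stable. Integrating (15) and using $|\dot Y|\le C|Y|$ gives
$$|v|^2+Q(Y)\ge c|Y|^2$$
at every state, with $c$ independent of $M$. By continuity, the inequality extends to all monotone $M$ with $\|M\|\le L$. Since $|Q(Y)|\le C|Y|^2$, we may replace its right side by $c(|v|^2+|Y|^2)$, with a smaller $c$.

Now take a general $F$ and a point $x$. There is a monotone $M$ with $\|M\|\le L$ and $M(u-x)=F(u)-F(x)$. For example, take a scaled rotation through at most a right angle on the span of these two vectors, and zero on its complement. Apply the linear inequality to the state $(z-x,u-x,\xi)$, whose fast variable is $Y-(0,0,F(x))$. Young's inequality yields
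$$|v-x|^2+Q(Y)\ge c(|v-x|^2+|Y|^2)-C|F(x)|^2 .$$
Finally, let $x'=x-F(x)/(2L)$. Since $\langle F(x'),x'\rangle\ge0$,
$$\Phi(x)\ge\langle F(x'),x\rangle\ge\langle F(x'),x-x'\rangle\ge\frac{|F(x)|^2}{4L}.$$
This proves (8). ∎

### B. Proof of Theorem 3

For part 1, take any NE as the origin. By (6)–(8), the quantity $|v|^2+Q(Y)$ is comparable to $|v|^2+|Y|^2$, and its derivative is at most $-\kappa|Y|^2$. So the solution is bounded and $Y\in L^2$. Since $|\dot Y|\le C|Y|$, we have $Y\to0$.

Every cluster point of $v$ is therefore a NE. Taking one of them as the origin, the nonincreasing quantity $|v|^2+Q(Y)$ tends to zero along a subsequence, and hence tends to zero.

For part 2, let $J_1=-J_2=\lambda u_1u_2$. The eigenvalues of (F) include the solutions of
$$\mathcal H(s):=\frac{s(s+2)(1+\varepsilon s)}{s+1}=\pm\mathrm i\lambda .$$
If $\varepsilon<\frac12$, then $\mathcal H(\mathrm i\omega_0)=\mathrm iL_*$. So $\lambda=L_*$ gives an imaginary eigenvalue.

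If $\varepsilon\ge\frac12$, then
$$\operatorname{Re}\mathcal H(\mathrm i\omega)=\frac{\omega^2(1-2\varepsilon-\varepsilon\omega^2)}{1+\omega^2}<0\quad\text{for }\omega\neq0 .$$
Since $\mathcal H(0)=0$ and $\mathcal H'(0)=2$, the local inverse of $\mathcal H$ has a derivative with positive real part near zero. Move horizontally from $\mathcal H(\mathrm i\omega)$ to $\mathrm i\operatorname{Im}\mathcal H(\mathrm i\omega)$, and apply this inverse. For small $\omega>0$, we obtain an eigenvalue with positive real part for $\lambda=\operatorname{Im}\mathcal H(\mathrm i\omega)\in(0,L]$.

In both cases the noiseless system has nonconvergent solutions. The system is controllable from the noise, so the corresponding modal coordinate has a Gaussian component whose variance grows without bound. Hence there is no stationary law. ∎
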